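\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newenvironment{proofof}[1]{\begin{proof}[\textnormal{\textbf{Proof of #1}}]}{\end{proof}}
\newenvironment{sketch}[1]{\begin{proof}[\textnormal{\textbf{Proof sketch of #1}}]}{\end{proof}}

\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\PoS}{\mathrm{PoS}}

\title{Replacing Workers with GenAI:\\ Commitment and the Price of Stability}
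\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative AI (GenAI) creates a commitment problem for managers. Once a team is working, its manager may gain by dismissing a member, handing her task to GenAI and keeping her share of the output. We ask how much this temptation costs in the team model of Taitler and Ben-Porat when the manager also chooses the shares. The \emph{price of stability} is the ratio of his optimal profit to the best profit of a contract under which he wants to dismiss nobody. Suppose that an optimal contract pays the workers at most a fraction $P$ of the output. If output is the product of the workers' contributions, the worst-case price is exactly $(1-P)/\sqrt{1-2P}$ for $P<1/2$, and it is unbounded for $P\ge 1/2$. More generally, we find the exact price when the elasticity of complementarity is at most $\kappa$, for every $\kappa\ge1$. The threshold is then $1/(1+\kappa)$. For products with affine contributions and linear costs, in which GenAI supplies at most a fraction $\rho$ of a worker's full contribution, the threshold is $1/(1+\rho)$. For outputs of degree at most $d$ it is $\Theta(1/d)$. Finally, for products, letting dismissed workers keep a fraction $P$ of their shares makes the optimal contract stable, and no smaller fraction always does.
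\end{abstract}

\section{Introduction}

Generative AI offers a passable substitute for many kinds of work, at almost no cost and at a moment's notice. This matters after a team has been hired as much as before. A worker who was promised a share of a project can be dismissed before that share vests, and a model can take over her task. The project suffers a little, and the manager owns more of it.

Such a dismissal also affects the workers who stay. When contributions are complements, each worker's effort pays off only because of the effort of her colleagues. If she expects a colleague to be replaced, she works less. The manager may therefore want to promise that he will keep the team together, and then want to break that promise.

Taitler and Ben-Porat~\cite{TB25} exhibit this tension in their Managed Shared Benefit game. They call a coalition \emph{stable} if the manager, taking efforts as given, cannot gain by replacing some of its members with GenAI. They show that the optimal coalition can be unstable. They also report that in simulations with a product benefit, repeated myopic dismissals leave nobody on the team in about $80\%$ of the instances. Their shares are exogenous, and they suggest varying the shares as future work. A manager who sets the shares can anticipate his own temptation and design around it. How much profit must he give up for a team that he will want to keep? And which features of the team determine the answer?

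\paragraph{Our contribution} We measure the loss by the \emph{price of stability}, the ratio between the manager's utility from the best contract and from the best stable one. We show that its worst case is governed by the \emph{labor share} $P$, the fraction of output that an optimal contract pays to the workers. Below a critical labor share, the price is bounded independently of the size of the team, the costs and the contribution functions. Above it, the price is unbounded.

Our main result concerns shared benefits whose Hicks elasticity of complementarity is at most $\kappa$. For every $\kappa\ge1$, the worst-case price of stability is exactly
\[
\frac{1-P}{\bigl(1-(1+\kappa)P\bigr)^{1/(1+\kappa)}}\qquad\text{if } P<\frac1{1+\kappa},
\]
and it is infinite otherwise (Theorem~\ref{thm:main}). Products have $\kappa=1$ and are already the worst case of that class. The upper bound comes from a small change to the myopic dynamics of~\cite{TB25}: after each dismissal, the manager raises the remaining shares just enough to preserve incentives. We find a potential that this process never decreases. In the matching instances, no choice of shares induces any human output, even in a mixed equilibrium.

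We then study three further aspects of the problem. First, better GenAI lowers the critical labor share. For products with affine contributions and linear costs, it equals $1/(1+\rho)$ when GenAI supplies at most a fraction $\rho$ of a worker's full contribution (Theorem~\ref{thm:rho}). Second, if we bound only the degree $d\ge 2$ of the shared benefit, the critical labor share lies between $0.47/d$ and $4/(d+3)$, and the price is $1+(d-1)P+O(d^2P^2)$ for small $dP$ (Theorem~\ref{thm:degree}). Third, under bounded elasticity, partial severance pay removes the loss altogether. For products, the severance rate needed in the worst case equals the labor share (Theorem~\ref{thm:severance}).

\subsection{Related Work}

The closest work is~\cite{TB25}, from which we take the game, the equilibrium selection and the notion of stability. That paper shows by example that stability can fail. To our knowledge, no bound on its cost was known.

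With endogenous shares, the game belongs to the literature on multi-agent contracts~\cite{Hol82,BFNW12,DEFK23,DEFK25}. For supermodular rewards, optimal contracts are hard to approximate~\cite{DDPP24,EFMS26}. Recent papers study budget constraints~\cite{AHT25}, correlated play by the agents~\cite{DEFK25b}, transparency~\cite{DLTW26} and online hiring~\cite{DFGK26}. In these models the contract binds the principal by the time effort is chosen. We borrow two ideas from this literature. Raising the shares of the agents who remain after others are dropped is a standard step in~\cite{DEFK23,DEFK25}. The square-root prices in our bounded-degree upper bound come from D\"utting, Ezra, Feldman and Kesselheim~\cite{DEFK23}, who use them to approximate optimal contracts for XOS rewards.

Limited commitment by employers is an old theme in economics. Eswaran and Kotwal~\cite{EK84} observe that a residual claimant has a moral hazard problem of his own. Stole and Zwiebel~\cite{SZ96} and Wolinsky~\cite{Wol00} study nonbinding employment contracts and find that wage bargaining can lead firms to overemploy. There is no bargaining in our setting, and the loss comes from hidden, complementary efforts. We take the term price of stability from~\cite{ADKTWR08} and apply it to the manager's utility, in the spirit of the value of commitment~\cite{LKC14}.

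The elasticity of complementarity goes back to Hicks~\cite{Hic70} and to Sato and Koizumi~\cite{SK73}. Bounds on the same quantity are known in combinatorics as Rayleigh inequalities~\cite{CW06,BH20}, and we use that name.

\section{Model}\label{sec:model}

We use the game of~\cite{TB25}, with shares chosen by the manager. The manager is called Principal, and the workers are the players $\N=\{1,\dots,N\}$. As in the analysis of coalitions in~\cite{TB25}, all players use GenAI, so we do not track that decision.

\paragraph{Contributions and costs} Player $i$ picks an effort $e_i\in[0,1]$, pays a cost $c_i(e_i)$ and contributes $s_i(e_i)\ge0$. Both functions are continuous, $c_i$ is strictly increasing and $s_i$ is nondecreasing. GenAI alone contributes $s_i(0)$ to her task. The shared benefit $F$ is a multilinear polynomial in the contributions, with nonnegative coefficients. Given efforts $\mathbf e$ and a coalition $\C\subseteq\N$, the \emph{output} $f(\mathbf e,\C)$ is the value of $F$ when each $i\in\C$ contributes $s_i(e_i)$ and each $i\notin \C$ contributes $s_i(0)$.

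\paragraph{Contracts and utilities} A \emph{contract} $(\theta,\C)$ consists of a coalition and shares $\theta_i\ge0$ for its members. We write $\theta(S)=\sum_{i\in S}\theta_i$ and require that the \emph{labor share} $\theta(\C)$ be at most $1$. Player $i$ and Principal receive, respectively,
\[
U_i(\mathbf e,\C)=\mathbf 1_{\{i\in\C\}}\,\theta_i f(\mathbf e,\C)-c_i(e_i),
\qquad
W(\mathbf e,\C)=\bigl(1-\theta(\C)\bigr)f(\mathbf e,\C).
\]
Each contract induces a supermodular game among the players, with continuous payoffs. Such a game has a greatest pure Nash equilibrium (PNE), in which every player uses her greatest best response~\cite{MR90,Top98}. Following~\cite{TB25}, we call it the \emph{dominant equilibrium} and denote it by $\sigma^\star(\theta,\C)$. The output of a contract and Principal's utility from it are evaluated at this equilibrium.

\paragraph{Stability} The next definition is that of~\cite[Definition~5.1]{TB25}, applied to a contract.

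\begin{definition}[Stable contract]
A contract $(\theta,\C)$ with dominant equilibrium $\mathbf e$ is \emph{stable} if $W(\mathbf e,\C)\ge W(\mathbf e,T)$ for every $T\subseteq\C$.
\end{definition}

Equivalently, $(\mathbf e,\C)$ is an equilibrium of the \emph{simultaneous game}, in which the players choose efforts while Principal chooses which members of $\C$ to keep.

Let $\OPT$ be Principal's largest utility over all contracts. It is attained, because for each $\C$ the pairs of shares and PNEs form a compact set, and Principal weakly prefers the dominant equilibrium to any other PNE. We assume throughout that $\OPT>0$. Let $\STAB$ be the supremum of his utility over stable contracts. The empty coalition is one such contract.

\begin{definition}[Price of stability]
An instance \emph{has labor share at most $P$} if one of its optimal contracts does. For a class of instances and $P\in(0,1)$, the \emph{price of stability} $\PoS(P)\in[1,\infty]$ is the supremum of $\OPT/\STAB$ over the instances of the class that have labor share at most $P$. The \emph{critical labor share} of the class is $\sup\{P:\PoS(P)<\infty\}$.
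\end{definition}

\subsection{Structure of the shared benefit}

The Hicks elasticity of complementarity between players $i$ and $j$ is $F\,\partial_{ij}F/(\partial_iF\,\partial_jF)$. When $j$ contributes more, it compares the relative increase in $i$'s marginal product with the relative increase in output.

\begin{definition}[Rayleigh instance]
For $\kappa\ge0$, an instance is \emph{$\kappa$-Rayleigh} if for all $i\ne j$,
\[
F\cdot\partial_{ij}F\le\kappa\cdot\partial_iF\cdot\partial_jF
\qquad\text{on the box }\textstyle\prod_{l\in\N}[s_l(0),s_l(1)].
\]
\end{definition}

Linear benefits are $0$-Rayleigh. \emph{Product instances}, in which $F(x)=\gamma\prod_ix_i$, are $1$-Rayleigh with equality. They include all instances simulated in~\cite{TB25}. Products of linear functions of disjoint groups of players are also $1$-Rayleigh, as are spanning-tree polynomials of graphs~\cite{CW06}. Every $F$ that is log-concave on the positive orthant is $2$-Rayleigh, since the $2\times2$ principal minors of the Hessian of $\log F$ give $|F\,\partial_{ij}F-\partial_iF\,\partial_jF|\le\partial_iF\,\partial_jF$ (compare~\cite{BH20}).

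An instance is \emph{affine} if every $s_i$ is affine and $c_i(e_i)=a_ie_i$ with $a_i>0$. In such an instance, greatest best responses lie in $\{0,1\}$, and hence so do the efforts of every dominant equilibrium. All our lower bounds use affine instances.

\subsection{Example}

\begin{example}\label{ex}
Let $F(x)=10x_1x_2$, with $s_1(e_1)=e_1$, $s_2(e_2)=9+e_2$, $c_1(e_1)=36e_1$ and $c_2(e_2)=0.8e_2$. GenAI is useless for the first task and nearly as good as a human at the second. Both players work exactly when $\theta_1\ge0.36$ and $\theta_2\ge0.08$. At these shares the output is $100$, and Principal obtains $\OPT=56$.

Replacing player~2 gives him $0.64\cdot90=57.6$, so this contract is unstable. The same holds for all larger shares. Without player~2, player~1 earns $32.4$ from an effort that costs $36$, so she stops working and the output drops to zero. If Principal raises her share to $0.4$ when he dismisses player~2, she keeps working. The resulting contract is stable, and $\STAB=54$.
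\end{example}

The freedom to choose shares is necessary for any guarantee. Fix $P\in(0,1)$ and $0<\varepsilon<P/2$. Take $F(x)=x_1x_2$, $s_1(e_1)=e_1$ and $s_2(e_2)=1-\varepsilon+\varepsilon e_2$, with costs $Pe_1/2$ and $\varepsilon Pe_2/2$. If both shares are frozen at $P/2$, the full coalition yields $1-P$ but is unstable, and every other coalition yields zero.

\subsection{Further Notations}

For a vector of contributions $x$ and a set $T$, let $x^T$ equal $x_i$ in coordinates $i\in T$ and $s_i(0)$ elsewhere. The \emph{piece rate} of player $i\in\C$ at $x$ is $q_i=\theta_i\,\partial_iF(x)$. By multilinearity, $q_i$ does not depend on her own effort, and her best responses are the maximizers of $q_is_i(e_i)-c_i(e_i)$. Players outside the coalition have piece rate zero and exert no effort.

\section{The Price of Stability}\label{sec:pos}

This section determines the price of stability of Rayleigh instances. We prove the upper bound in Subsection~\ref{sub:dyn} and the lower bound in Subsection~\ref{sub:unravel}. Subsection~\ref{sub:rho} examines the role of GenAI's quality.

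\begin{theorem}\label{thm:main}
Let $\kappa\ge1$. For the class of $\kappa$-Rayleigh instances,
\[
\PoS(P)=
\begin{cases}
\dfrac{1-P}{\bigl(1-(1+\kappa)P\bigr)^{1/(1+\kappa)}} & \text{if } P<\dfrac1{1+\kappa},\\[3mm]
\infty & \text{otherwise.}
\end{cases}
\]
The formula with $\kappa=1$ also holds for the class of product instances. For $0\le\kappa<1$, the formula is an upper bound.
\end{theorem}

For products, the price is about $1.03$ at $P=0.2$, $1.34$ at $P=0.4$ and $3.6$ at $P=0.49$. For fixed $\kappa\ge 1$ and small $P$ it is $1+\kappa P^2/2+O(P^3)$. Thus a manager who keeps most of the output loses almost nothing from his inability to commit. With a product benefit, a manager who keeps half of it can lose almost everything.

\subsection{Compensated removal dynamics}\label{sub:dyn}

A dismissal affects the remaining players only through their piece rates, and Principal can restore those.

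\begin{lemma}\label{lem:comp}
Let $(\theta,\C)$ be a contract whose dominant equilibrium has contributions $x$ and piece rates $q$. Let $T\subseteq\C$ satisfy $\partial_iF(x^T)>0$ for all $i\in T$ with $q_i>0$. For $i\in T$, define the \emph{compensated share} $\theta_i'=q_i/\partial_iF(x^T)$, with $\theta'_i=0$ if $q_i=0$. If $\theta'(T)\le1$, then the contributions in the dominant equilibrium of $(\theta',T)$ are at least $x^T$.
\end{lemma}

The Rayleigh condition limits the cost of compensation.

\begin{lemma}\label{lem:ray}
Consider a $\kappa$-Rayleigh instance and a contract $(\theta,\C)$ whose dominant equilibrium has contributions $x$. Let $T\subseteq\C$ satisfy $F(x^T)>0$, and put $z=F(x^T)/F(x)$. Then the compensated shares are well defined, and $\theta_i'\le z^{-\kappa}\theta_i$ for all $i\in T$.
\end{lemma}

The \emph{compensated removal dynamics} starts from a given contract and repeats the following step until the contract is stable. Principal picks any $T\subsetneq\C$ that he strictly prefers to $\C$ at the current efforts. He switches to $T$ with compensated shares, and the players move to the new dominant equilibrium. In a product instance, compensation simply keeps each remaining player's pay at its previous level, as in Example~\ref{ex}.

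\begin{proposition}\label{prop:dyn}
In a $\kappa$-Rayleigh instance, start from any contract with output $f>0$ and labor share $P<1/(1+\kappa)$. Every run of the compensated removal dynamics is well defined and stops within $N$ steps, at a stable contract that gives Principal at least
\[
f\cdot\bigl(1-(1+\kappa)P\bigr)^{1/(1+\kappa)}.
\]
\end{proposition}

\begin{sketch}{Proposition~\ref{prop:dyn}}
Each step moves the labor share in two directions. Principal recovers the shares of the dismissed players, and these must be large if the dismissal was profitable. He then pays compensation, which is proportional to the shares that remain. When the labor share is below $1/(1+\kappa)$, the first effect is the stronger one. Precisely, the potential $f^{1+\kappa}\bigl(1-(1+\kappa)P\bigr)$ never decreases. For products, this potential is the square of Principal's utility minus the square of the total pay.
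\end{sketch}

The guarantee needs no foresight about whom to dismiss, and the initial contract need not be optimal.

\subsection{Teams that unravel}\label{sub:unravel}

For the lower bound we must defeat every stable contract, including those that the dynamics never visits. We use players who are equally productive and differ in cost. The costs are chosen so that the most expensive member of any working team is worth dismissing.

\begin{lemma}\label{lem:unravel}
Consider an affine instance with $a_1\le\dots\le a_N$ in which $f(\cdot,\N)$ is a symmetric function of the efforts. Let $f_j$ be the output when $j$ players exert effort $1$ and the rest exert $0$. Put $\Delta_j=f_j-f_{j-1}$ and $A_j=a_1+\dots+a_j$. Suppose that $0<f_0<f_1$, that $f_j/f_{j-1}$ is nondecreasing in $j$, and that
\begin{equation}\label{eq:unravel}
a_jf_{j-1}>\Delta_j(\Delta_j-A_j)\qquad\text{for } j=1,\dots,N.
\end{equation}
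Then for every contract, every pure or mixed equilibrium of the simultaneous game has output $f_0$ almost surely. In particular, $\STAB=f_0$.
\end{lemma}

In such an instance, a Principal who cannot commit does no better than GenAI alone. The next proposition shows how much a committed Principal can obtain.

\begin{proposition}\label{prop:lower}
Suppose that $k=\kappa=1$ or $1<k<\kappa$. Let $0<P<1/(1+k)$ and $1<M<\bigl(1-(1+k)P\bigr)^{-1/(1+k)}$. There is a $\kappa$-Rayleigh instance with labor share at most $P$ that satisfies the assumptions of Lemma~\ref{lem:unravel} with $f_0=1$ and has $\OPT\ge(1-P)M$. If $\kappa=1$, it can be taken to be a product instance.
\end{proposition}

Together, Propositions~\ref{prop:dyn} and~\ref{prop:lower} yield Theorem~\ref{thm:main}.

\subsection{The effect of GenAI's quality}\label{sub:rho}

In the instances of Proposition~\ref{prop:lower}, replacing any one player changes the output only slightly. A weaker GenAI makes each dismissal more damaging, which helps Principal keep his promise.

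\begin{theorem}\label{thm:rho}
Let $\rho\in(0,1)$, and consider the class of affine product instances with $s_i(0)\le\rho\, s_i(1)$ for all $i$. Then $\PoS(P)$ is finite if and only if $P<1/(1+\rho)$. Moreover, if some contract in such an instance has output $f$ and labor share $P<1/(1+\rho)$, then
\[
\STAB\ge\frac{2\sqrt\rho}{1+\rho}\,\sqrt{1-(1+\rho)P}\cdot f.
\]
\end{theorem}

As GenAI improves, the critical labor share of this class falls from $1$ to $1/2$. For instance, at a labor share of $60\%$ Principal has a guarantee if $\rho<2/3$, and he has none if $\rho\ge2/3$.

\section{Shared Benefits of Bounded Degree}\label{sec:degree}

We now drop the Rayleigh condition and assume only that each monomial of $F$ involves at most $d$ players. This covers sparse collaboration networks. In such a network a player may be essential to a few colleagues and negligible to the project, so the elasticity of complementarity is unbounded even for $d=2$. A positive critical labor share exists nonetheless.

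\begin{theorem}\label{thm:degree}
Let $d\ge2$ and $H(u)=u/(1-2u/3)^2$. For the class of instances in which $F$ has degree at most $d$, the following hold.
\begin{enumerate}
\item If $P\le0.47/d$, then $H(dP)<1$ and $\PoS(P)\le(1-P)/\bigl(1-H(dP)\bigr)$.
\item For every $P$, we have $\PoS(P)\ge(1-P)(1+dP)$.
\item If $P>2/(\lfloor d/2\rfloor+2)$, then $\PoS(P)=\infty$.
\end{enumerate}
Hence the critical labor share lies in $[0.47/d,\;4/(d+3)]$, and $\PoS(P)=1+(d-1)P+O(d^2P^2)$ uniformly over $dP\le0.4$.
\end{theorem}

\begin{sketch}{Theorem~\ref{thm:degree}}
For the upper bound, we start from an optimal contract and assign each player a price proportional to the square root of her share times her marginal contribution. We keep the set that maximizes output minus prices. Every subset of the kept players then adds at least its price to the output, and this makes the compensated contract stable. The degree bound limits both the lost output and the compensation. For the lower bounds, we arrange the players on a line and let every window of consecutive players form a monomial. With commitment, a typical player is motivated by many windows and needs only a small share. But the last player of any working team is motivated by a single window. She needs a large share, and Principal wants it back.
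\end{sketch}

The loss here is of first order in the labor share, whereas in Theorem~\ref{thm:main} it is of second order. Also, a product of $N$ contributions has degree $N$ and critical labor share $1/2$. A high degree is therefore harmful only when the complementarities are unevenly spread.

\section{Restoring Commitment Through Severance Pay}\label{sec:sev}

Suppose that Principal remains free to dismiss players, but a dismissed player keeps a fraction $\alpha\in[0,1]$ of her share. We call a contract with dominant equilibrium $\mathbf e$ \emph{$\alpha$-stable} if
\[
\bigl(1-\theta(\C)+(1-\alpha)\theta(R)\bigr)f(\mathbf e,\C\setminus R)\le\bigl(1-\theta(\C)\bigr)f(\mathbf e,\C)
\qquad\text{for every } R\subseteq\C.
\]
Under such a contract nobody is dismissed, so severance is never paid and the players' incentives are unchanged. Every contract is $1$-stable. Optimal contracts need less.

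\begin{theorem}\label{thm:severance}
In a $\kappa$-Rayleigh instance, every optimal contract with labor share $P$ is $\alpha$-stable for all
\[
\alpha\ge\frac{\kappa P}{1-P+\kappa P}.
\]
For product instances the condition is $\alpha\ge P$, and it is tight: whenever $0\le\alpha<P<1$, some product instance has a unique optimal contract, which has labor share $P$ and is not $\alpha$-stable.
\end{theorem}

Theorem~\ref{thm:severance} applies above the critical labor share as well. For products at $P=1/2$, the price of stability is unbounded, yet guaranteeing each player half of her share recovers all of $\OPT$.

\section{Discussion and Future Work}

A free substitute for labor can hurt the manager who holds it, because his workers expect him to use it. Our results measure this harm in terms of the labor share and the strength of complementarities. Under bounded elasticity, they also point to two remedies. Below the critical labor share, compensating the remaining workers after each dismissal keeps the loss bounded. At any labor share, partial severance pay eliminates it.

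Some questions remain open. We determine the critical labor share for degree $d$ only up to a constant factor. For $0<\kappa<1$ we have only an upper bound, and we prove the severance rate tight only for products. We do not know whether log-concave benefits, whose critical labor share lies in $[1/3,1/2]$ by Theorem~\ref{thm:main}, behave like products. Finally, our upper bounds turn a given contract into a stable one, and they do not address the complexity of finding the best stable contract.

\appendix

\section{Proofs Omitted From Section~\ref{sec:pos}}

\subsection{Proofs Omitted From Subsection~\ref{sub:dyn}}

\begin{proofof}{Lemma~\ref{lem:comp}}
Let the members of $T$ keep their efforts, and let all other players exert zero effort. The contributions are then $x^T$. Under $(\theta',T)$, each $i\in T$ has piece rate $\theta_i'\,\partial_iF(x^T)=q_i$, so her effort is still a best response. Zero effort is a best response for everyone else. The profile is thus a PNE, and the dominant equilibrium lies weakly above it.
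\end{proofof}

\begin{proofof}{Lemma~\ref{lem:ray}}
Since $F$ is nondecreasing, it is positive on the box between $x^T$ and $x$. On this box, for all $i$ and $j$,
\[
\partial_j\!\left(\frac{\partial_iF}{F^{\kappa}}\right)=\frac{F\,\partial_{ij}F-\kappa\,\partial_iF\,\partial_jF}{F^{1+\kappa}}\le0,
\]
where for $j=i$ we use $\partial_{ii}F=0$. Hence $\partial_iF(x^T)\ge z^\kappa\,\partial_iF(x)$. If $q_i>0$, the right-hand side is positive, and $\theta_i'=\theta_i\,\partial_iF(x)/\partial_iF(x^T)\le z^{-\kappa}\theta_i$. If $q_i=0$, then $\theta_i'=0$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:dyn}}
For a contract with output $f$ and labor share $P$, let $\Psi=f^{1+\kappa}\bigl(1-(1+\kappa)P\bigr)$. Initially $\Psi>0$.

Consider a step from a contract $(\theta,\C)$ with $\Psi>0$ and contributions $x$. Let $T$ be the coalition that Principal picks, and let $z=F(x^T)/f$. Since he strictly prefers $T$, we have $(1-\theta(T))z>1-P$. Therefore $z>0$ and $z\,\theta(T)<z-1+P$. By Lemma~\ref{lem:ray}, the new labor share $P'=\theta'(T)$ satisfies
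\begin{equation}\label{eq:step}
z^{1+\kappa}P'\le z\,\theta(T)<z-1+P.
\end{equation}
Bernoulli's inequality gives $z^{1+\kappa}\ge1+(1+\kappa)(z-1)$, and so
\[
z^{1+\kappa}\bigl(1-(1+\kappa)P'\bigr)>z^{1+\kappa}-(1+\kappa)(z-1)-(1+\kappa)P\ge1-(1+\kappa)P>0.
\]
In particular, $P'<1/(1+\kappa)\le1$, so $(\theta',T)$ is a contract. By Lemma~\ref{lem:comp}, its output is at least $zf$. The last display then shows that $\Psi$ increases.

The coalition shrinks at every step, so the dynamics stops at a stable contract within $N$ steps. Let $\hat f$ and $\hat P$ be its output and labor share. By Bernoulli's inequality again,
\[
\bigl((1-\hat P)\hat f\,\bigr)^{1+\kappa}\ge\hat f^{\,1+\kappa}\bigl(1-(1+\kappa)\hat P\bigr),
\]
and the right-hand side is at least the initial value of $\Psi$.
\end{proofof}

\subsection{Proofs Omitted From Subsection~\ref{sub:unravel}}

The following observation lets us bound the labor share of an instance without identifying an optimal contract.

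\begin{observation}\label{obs:full}
Let $f_{\max}$ be the output when all players exert effort $1$. Suppose that this profile is a PNE of a contract $(\theta,\N)$ with labor share $P<1$. Then $\OPT\ge(1-P)f_{\max}$, and the instance has labor share at most $P$.
\end{observation}

\begin{proof}
The contract gives Principal $(1-P)f_{\max}$. No output exceeds $f_{\max}$, so a contract with a larger labor share gives him less.
\end{proof}

\begin{proofof}{Lemma~\ref{lem:unravel}}
The function $\Phi(\mathbf e)=f(\mathbf e,\N)$ is multilinear with nonnegative coefficients, and replacing a player amounts to setting her effort to zero in $\Phi$. The assumptions imply that every $\Delta_j$ is positive.

Fix a contract and a possibly mixed equilibrium of the simultaneous game. Let $S$ be the set of players whose effort is positive with positive probability. Among the coalitions in the support of Principal's strategy, let $T$ maximize $j=|T\cap S|$. We must show that $j=0$, so suppose that $j\ge1$.

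\emph{Step 1: The shares are large.} Let $i\in S$. Whenever she is kept, almost surely at most $j-1$ other kept players exert effort, so the derivative of the output in $e_i$ is at most $\Delta_j$. Her expected utility is therefore affine in $e_i$ with slope at most $\theta_i\Delta_j-a_i$. The slope is nonnegative because $i\in S$, and hence $\theta_i\ge a_i/\Delta_j$. As the costs are sorted, $\theta(T)\ge A_j/\Delta_j$. Moreover, the player $i^*$ with the largest index in $T\cap S$ has $\theta_{i^*}\ge a_j/\Delta_j$.

\emph{Step 2: Dismissing $i^*$ costs little output.} Fix a realization of the efforts in which only members of $S$ exert effort. Round the effort of each player in $T\setminus\{i^*\}$ independently to $0$ or $1$, preserving its mean, and let $L\le j-1$ be the number of ones. By multilinearity, the output of $T\setminus\{i^*\}$ is $\E f_L>0$. The output of $T$ is at most $\E f_{L+1}\le(f_j/f_{j-1})\,\E f_L$. Dismissing $i^*$ thus multiplies the output by at least $f_{j-1}/f_j$.

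\emph{Step 3: The dismissal is profitable.} By Step~1 and~\eqref{eq:unravel},
\[
\bigl(1-\theta(T)+\theta_{i^*}\bigr)f_{j-1}-\bigl(1-\theta(T)\bigr)f_j
=\theta_{i^*}f_{j-1}-\bigl(1-\theta(T)\bigr)\Delta_j
\ge\frac{a_jf_{j-1}}{\Delta_j}-(\Delta_j-A_j)>0.
\]
By Step~2, Principal is almost surely strictly better off with $T\setminus\{i^*\}$ than with $T$. This contradicts the fact that $T$ is in his support.

A stable contract gives a pure equilibrium of the simultaneous game, so $\STAB\le f_0$. The empty coalition attains $f_0$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:lower}}
We construct a sequence of instances with $s_i(e_i)=e_i$ and let $N\to\infty$. The constants in $O(\cdot)$ do not depend on $N$, on the players or on the efforts.

\emph{Step 1: The shared benefit.} If $k=1$, let $\xi$ be the constant $\ln M$. If $k>1$, let $\xi$ be a Gamma random variable with shape $1/(k-1)$ and scale $b=1-M^{1-k}\in(0,1)$. Put $\varphi(t)=\E e^{t\xi}$ for $t\in[0,1]$. This equals $M^t$ in the first case and $(1-bt)^{-1/(k-1)}$ in the second. In both cases, for some constant $\beta>0$,
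\[
\varphi(0)=1,\qquad\varphi(1)=M,\qquad\varphi'=\beta\varphi^k\ge\beta,\qquad\varphi\,\varphi''=k(\varphi')^2.
\]
Also, $\E[\xi^re^\xi]<\infty$ for all $r\ge 0$. Define
\[
F(x)=\E\prod_{l=1}^N\Bigl(1+\frac{\xi x_l}{N}\Bigr).
\]
This polynomial is symmetric and multilinear, with nonnegative coefficients. We have $f_j=\E(1+\xi/N)^j$. Thus $1=f_0<f_1$, and $f_j/f_{j-1}$ is nondecreasing by the Cauchy--Schwarz inequality.

\emph{Step 2: The Rayleigh condition.} Let $x\in[0,1]^N$, put $t=\frac1N\sum_lx_l$, and let $I$ be a set of $r\le2$ players. Since $e^{v-v^2/2}\le1+v\le e^v$ for $v\ge0$,
\[
e^{t\xi}\Bigl(1-\frac{2\xi+\xi^2}{N}\Bigr)\le\prod_{l\notin I}\Bigl(1+\frac{\xi x_l}{N}\Bigr)\le e^{t\xi}.
\]
Multiplying by $\xi^r$ and taking expectations, the mixed derivative in the coordinates of $I$ satisfies
\begin{equation}\label{eq:approx}
N^r\,\partial_IF(x)=\varphi^{(r)}(t)+O(1/N).
\end{equation}
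Hence $N^2(\kappa\,\partial_iF\,\partial_jF-F\,\partial_{ij}F)=(\kappa-k)\varphi'(t)^2+O(1/N)$ for $i\ne j$. If $k<\kappa$, this is positive for large $N$. If $k=\kappa=1$, the Rayleigh inequality holds with equality. In that case the game is the same as the product instance with contributions $1+e_i\ln(M)/N$.

\emph{Step 3: The costs.} Define two functions on $[0,1]$ by
\[
p=\frac{1-\varphi^{-(1+k)}}{1+k},
\qquad
g=\frac{(1-p)(\varphi')^2}{\varphi}=\frac{\beta^2}{1+k}\bigl(k\varphi^{2k-1}+\varphi^{k-2}\bigr).
\]
Differentiating $p\varphi'=\beta(\varphi^k-\varphi^{-1})/(1+k)$ gives $(p\varphi')'=g$, and $p(0)=0$. The function $g$ is positive. It is also nondecreasing, because for $y\ge1$,
\[
\frac{d}{dy}\bigl(ky^{2k-1}+y^{k-2}\bigr)=y^{k-3}\bigl(k(2k-1)y^{k+1}+k-2\bigr)\ge2(k^2-1)y^{k-3}\ge0.
\]
The assumption on $M$ says that $p(1)<P$. Fix $\eta>0$ with $(1+\eta)p(1)<P$, and set $a_i=(1+\eta)\,g(i/N)/N^2$. These costs are sorted.

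\emph{Step 4: Verification.} By~\eqref{eq:approx} and a Riemann sum, with all functions evaluated at $j/N$,
\[
f_{j-1}=\varphi+O(1/N),\qquad N\Delta_j=\varphi'+O(1/N),\qquad NA_j=(1+\eta)\,p\varphi'+O(1/N).
\]
Consequently,
\begin{align*}
N^2\bigl(a_jf_{j-1}-\Delta_j(\Delta_j-A_j)\bigr)
&=(\varphi')^2\bigl((1+\eta)(1-p)-1+(1+\eta)p\bigr)+O(1/N)\\
&=\eta\,(\varphi')^2+O(1/N).
\end{align*}
So~\eqref{eq:unravel} holds for all $j$ once $N$ is large. Finally, full effort is a PNE under the shares $\theta_i=a_i/\Delta_N$. Their sum $A_N/\Delta_N$ tends to $(1+\eta)p(1)<P$, and $f_N\to M$. By Observation~\ref{obs:full}, for large $N$ the instance has labor share at most $P$ and $\OPT\ge(1-P)M$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
Let $V_\kappa(P)=(1-P)\bigl(1-(1+\kappa)P\bigr)^{-1/(1+\kappa)}$ for $0\le P<1/(1+\kappa)$. This function is nondecreasing, since its logarithmic derivative is $\frac1{1-(1+\kappa)P}-\frac1{1-P}\ge0$. Applying Proposition~\ref{prop:dyn} to an optimal contract with labor share $P_0\le P$ gives $\OPT/\STAB\le V_\kappa(P_0)\le V_\kappa(P)$. This holds for every $\kappa\ge0$.

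Now let $\kappa\ge1$ and $P<1/(1+\kappa)$. By Lemma~\ref{lem:unravel} and Proposition~\ref{prop:lower}, $\PoS(P)\ge(1-P)M$ for all admissible $k$ and $M$. Hence $\PoS(P)\ge V_k(P)$. For $\kappa=1$ this is the claim, and it uses only product instances. For $\kappa>1$, let $k\uparrow\kappa$.

Finally, $\PoS$ is nondecreasing by definition, and $V_\kappa(P)\to\infty$ as $P\uparrow1/(1+\kappa)$. Thus $\PoS(P)=\infty$ for $P\ge1/(1+\kappa)$.
\end{proofof}

\subsection{Proofs Omitted From Subsection~\ref{sub:rho}}

\begin{proofof}{Theorem~\ref{thm:rho}}
\emph{Upper bound.} We may assume that $f>0$. Run the compensated removal dynamics, now with the potential $\Psi=f^2\bigl(1-(1+\rho)P\bigr)$. Consider a step from a contract with $\Psi>0$. The derivation of~\eqref{eq:step} used only $f>0$ and $P<1$, so $z>0$ and $z^2P'<z-1+P$. All efforts are $0$ or $1$, so each dismissed player multiplies the output either by $1$ or by at most $\rho$. Hence $z=1$ or $z\le\rho$, and in both cases $(1-z)(\rho-z)\ge0$. Therefore
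\[
z^2\bigl(1-(1+\rho)P'\bigr)>z^2-(1+\rho)(z-1+P)=1-(1+\rho)P+(1-z)(\rho-z)\ge1-(1+\rho)P.
\]
As before, it follows that $P'<1$, that the new output is at least $zf$, and that $\Psi$ increases.

Let the final, stable contract have output $\hat f$ and labor share $\hat P$, and put $v=1-(1+\rho)\hat P>0$. Principal obtains
\[
(1-\hat P)\hat f=\frac{\rho+v}{1+\rho}\,\hat f\ge\frac{2\sqrt\rho}{1+\rho}\sqrt{v\hat f^{\,2}},
\]
and $v\hat f^{\,2}$ is at least the initial potential. This proves the stated inequality. Applied to an optimal contract, it shows that $\PoS(P)<\infty$ for $P<1/(1+\rho)$.

\emph{Lower bound.} Take $F(x)=\prod_ix_i$ and $s_i(e_i)=\rho+(1-\rho)e_i$. Then $f_j=\rho^{N-j}$ and $\Delta_j=(1-\rho)\rho^{N-j}$. Let
\[
P_j=(1+\eta)\,\frac{1-\rho^{2j}}{1+\rho}\qquad (j=0,\dots,N),
\]
where $\eta>0$ is small enough that $P_N<1/(1+\rho)$. Define the costs by $A_0=0$ and $A_j=P_j\Delta_j$. The sequence $A_j$ is a positive multiple of $\rho^{-j}-\rho^j$, which is increasing and convex for $j\ge0$. So the costs $a_j=A_j-A_{j-1}$ are positive and sorted.

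We have $a_j/\Delta_j=P_j-\rho P_{j-1}$ and $f_{j-1}/\Delta_j=\rho/(1-\rho)$. After division by $\Delta_j^2$, condition~\eqref{eq:unravel} is thus equivalent to $P_j-\rho^2P_{j-1}>1-\rho$. It holds because the left-hand side equals $(1+\eta)(1-\rho)$. By Lemma~\ref{lem:unravel}, $\STAB=\rho^N$.

The shares $a_i/\Delta_N$ sum to $P_N$ and make full effort a PNE. By Observation~\ref{obs:full}, the instance has labor share at most $1/(1+\rho)$, and $\OPT\ge\rho/(1+\rho)$. Letting $N\to\infty$ shows that $\PoS(P)=\infty$ for $P\ge1/(1+\rho)$.
\end{proofof}

\section{Proofs Omitted From Section~\ref{sec:degree}}

\begin{proofof}{Theorem~\ref{thm:degree}, Part 1}
The function $H$ is increasing on $[0,0.47]$, and $H(0.47)<1$. On this interval $H(u)\ge u$ and $H'(u)\ge1$, so $(1-P)/(1-H(dP))$ is nondecreasing in $P$. We may therefore assume that an optimal contract $(\theta,\C)$ has labor share exactly $P$. Let $x$ be its contributions. Scale $F$ and the costs so that $F(x)=1$, which gives $\OPT=1-P$. Put $u=dP$ and $\lambda=(1-2u/3)^{-2}\ge1$. We construct a stable contract with utility at least $1-\lambda u=1-H(u)$.

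\emph{Step 1: Choosing the coalition.} Expand $F$ around the contributions of GenAI:
\begin{equation}\label{eq:expand}
F(y)=\sum_{|X|\le d}\gamma_X\prod_{i\in X}\bigl(y_i-s_i(0)\bigr).
\end{equation}
All $\gamma_X$ are nonnegative, because $s_i(0)\ge0$. Let $\C_+=\{i\in\C:x_i>s_i(0)\}$, and let $h(S)=F(x^S)$ for $S\subseteq\C_+$. Then $h(\C_+)=1$. By~\eqref{eq:expand}, $h(S)=\sum_{X\subseteq S}w_X$ for weights $w_X\ge0$ that vanish when $|X|>d$. For $i\in S$, let
\[
m_i(S)=h(S)-h(S\setminus\{i\})=\bigl(x_i-s_i(0)\bigr)\,\partial_iF(x^S),
\]
and write $m_i=m_i(\C_+)$. Every $i\in\C_+$ exerts positive effort, so her piece rate is positive and $\theta_im_i>0$.

Set prices $\pi_i=\sqrt{\lambda\theta_im_i}$, and let $T\subseteq\C_+$ maximize $h(T)-\pi(T)$. Then $h(T)-h(T\setminus R)\ge\pi(R)$ for all $R\subseteq T$, and in particular $m_i(T)\ge\pi_i>0$ for $i\in T$. The compensated shares are thus well defined, and $\theta_i'=\theta_im_i/m_i(T)\le\pi_i/\lambda$. It follows that
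\begin{equation}\label{eq:margin}
h(T)-h(T\setminus R)\ge\lambda\,\theta'(R)\qquad\text{for all } R\subseteq T.
\end{equation}

\emph{Step 2: Bounding the lost output and the new labor share.} Let $\delta=1-h(T)$ and $P'=\theta'(T)$. Let $\ell_i$ be the total weight of the sets $X\subseteq \C_+$ that contain $i$ and are not contained in $T$. Thus $\ell_i=m_i$ for $i\in\C_+\setminus T$, and $\ell_i=m_i-m_i(T)$ for $i\in T$. The degree bound gives $\sum_i\ell_i\le d\delta$.

Comparing $T$ with $\C_+$ gives $\delta\le\pi(\C_+\setminus T)$. By the AM--GM inequality,
\begin{equation}\label{eq:out}
2\delta\le\sum_{i\in\C_+\setminus T}\Bigl(\lambda d\,\theta_i+\frac{\ell_i}{d}\Bigr).
\end{equation}
For $i\in T$, we have $\theta_i'=\theta_i+\theta_i\ell_i/m_i(T)$, and $m_i(T)\ge\lambda\theta_i'$ by~\eqref{eq:margin}. Multiplying the equality by $\lambda^2\theta'_i$ yields $(\lambda\theta_i')^2\le\lambda\theta_i(\lambda\theta_i'+\ell_i)$. By AM--GM again,
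\begin{equation}\label{eq:in}
2\lambda\theta_i'\le\lambda d\,\theta_i+\frac{\lambda\theta_i'+\ell_i}{d}.
\end{equation}
Summing~\eqref{eq:in} over $T$ and adding~\eqref{eq:out} gives $2\delta+(2-1/d)\lambda P'\le\lambda u+\delta$. Since $d\ge2$,
\begin{equation}\label{eq:budget}
\delta+\tfrac32\lambda P'\le\lambda u.
\end{equation}
In particular, $P'\le2u/3<1$, so $(\theta',T)$ is a contract and $(1-P')^{-2}\le\lambda$. By Lemma~\ref{lem:comp}, its dominant equilibrium has contributions $y\ge x^T$, and its output $f'$ is at least $1-\delta$. By~\eqref{eq:budget}, Principal obtains at least $(1-P')(1-\delta)\ge1-\delta-P'\ge1-\lambda u$.

\emph{Step 3: Stability.} Since $(1-P')f'\le\OPT\le1$, we have $f'\le\lambda(1-P')$. Suppose that Principal dismisses $R\subseteq T$, and let $D=F(y)-F(y^{T\setminus R})$ be the lost output. This is the sum of the terms of~\eqref{eq:expand} whose sets meet $R$, so it is nondecreasing in $y$. As $y\ge x^T$, inequality~\eqref{eq:margin} gives $D\ge\lambda\,\theta'(R)$. Principal's gain from the dismissal is
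\[
\theta'(R)(f'-D)-(1-P')D\le\theta'(R)\bigl(f'-\lambda(1-P')\bigr)\le0.
\]
Hence $(\theta',T)$ is stable.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:degree}, Parts 2 and 3}
In both constructions, every player has $s_i(e_i)=e_i$ and $c_i(e_i)=Ke_i$ for a common $K>0$. In a dominant equilibrium, each player therefore either works (effort $1$) or does not (effort $0$). Let $f$ be the output, and let $m_i$ be the output lost by replacing a working player $i$. She works only if $\theta_im_i\ge K$. Stability against dismissing her alone is equivalent to
\begin{equation}\label{eq:single}
\theta_if\le\bigl(1-\theta(\C\setminus\{i\})\bigr)m_i.
\end{equation}

For $n\ge w\ge1$, define the \emph{chain}
\[
G_{n,w}(x)=\sum_{l=1}^{n}x_lx_{l+1}\cdots x_{l+w-1}
\]
on $n+w-1$ players. We call its monomials \emph{windows}, and a window is \emph{complete} if all its players work. The last player of the last complete window lies in no other complete window. Let $\nu_i$ be the number of windows that contain player $i$, and let $S_n=\sum_i1/\nu_i$. All but $2(w-1)$ players have $\nu_i=w$, so $S_n/n\to1/w$ as $n\to\infty$.

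\emph{Part 2.} Take $w=d$, $B=S_n/P$, $F=B+G_{n,d}$ and $K=1/B$. The shares $K/\nu_i$ sum to $P$ and make full effort a PNE. By Observation~\ref{obs:full}, the instance has labor share at most $P$ and $\OPT\ge(1-P)(B+n)$.

Suppose that some window is complete in the dominant equilibrium of a contract, and let $i$ be the last player of the last such window. Then $m_i=1$, $\theta_i\ge K$ and $f>B$. So $\theta_if>1$, which violates~\eqref{eq:single}. Thus $\STAB=B$. Since $n/B\to dP$, we obtain $\PoS(P)\ge(1-P)(1+dP)$.

\emph{Part 3.} Take $w=\lfloor d/2\rfloor$, and let $F$ be the product of two copies of $G_{n,w}$ on disjoint sets of players. Since $P>2/(w+2)$, we can fix $K$ with $w/(w+2)<K<wP/2$. The shares $K/(n\nu_i)$ make full effort a PNE, and their sum $2KS_n/n$ tends to $2K/w<P$. For large $n$, the instance thus has labor share at most $P$ and $\OPT\ge(1-P)n^2$.

Consider a stable contract with positive output. Let the two chains have $r\ge r'\ge1$ complete windows, so that $f=rr'$. Let $i$ be the last player of the last complete window in the chain with $r$ complete windows. Then $m_i=r'$ and $\theta_i\ge K/r'$, so~\eqref{eq:single} gives
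\[
K\le Kr/r'\le1-\theta(\C\setminus\{i\}).
\]
The other $r-1$ complete windows of this chain have distinct last players. Each has marginal contribution at most $wr'$, and hence a share of at least $K/(wr')$. Similarly, the other chain has $r'$ players with a share of at least $K/(wr)$ each. Therefore
\[
\theta(\C\setminus\{i\})\ge\frac Kw\Bigl(\frac{r-1}{r'}+\frac{r'}{r}\Bigr)\ge\frac{2K}{w}\sqrt{1-\frac1r}.
\]
Combining the two displays, $K\bigl(1+\frac2w\sqrt{1-1/r}\bigr)\le1$. Because $K(1+2/w)>1$, this bounds $r$ by a constant $r_0$ that does not depend on $n$. Hence $\STAB\le r_0^2$, and letting $n\to\infty$ gives $\PoS(P)=\infty$.

The last sentence of the theorem follows from the three parts, since $\lfloor d/2\rfloor\ge(d-1)/2$ and $H(u)=u+O(u^2)$ on $[0,0.4]$.
\end{proofof}

\section{Proofs Omitted From Section~\ref{sec:sev}}

\begin{proofof}{Theorem~\ref{thm:severance}}
Let $(\theta,\C)$ be optimal, with contributions $x$ and labor share $P$. Since $\OPT>0$, we have $P<1$ and $F(x)>0$. Fix $R\subseteq\C$, and put $T=\C\setminus R$ and $z=F(x^T)/F(x)$. We must show that
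\begin{equation}\label{eq:sevgoal}
(1-\alpha)\,z\,\theta(R)\le(1-P)(1-z).
\end{equation}
This is clear if $z=0$, so assume that $z>0$.

By Lemma~\ref{lem:ray}, the compensated shares on $T$ sum to some $P'\le z^{-\kappa}(P-\theta(R))$. If $P'\le1$, then Lemma~\ref{lem:comp} and the optimality of $(\theta,\C)$ give $z(1-P')\le1-P$. If $P'>1$, the same inequality holds trivially. Substituting the bound on $P'$ and multiplying by $z^\kappa$, we obtain
\[
z\,\theta(R)\le Pz-z^{1+\kappa}+(1-P)z^\kappa=Pz(1-z^\kappa)+(1-P)z^\kappa(1-z).
\]
Now $z(1-z^\kappa)\le-\kappa z\ln z\le\kappa(1-z)$ and $z^\kappa\le1$. Thus $z\,\theta(R)\le(1-P+\kappa P)(1-z)$. The assumption on $\alpha$ says that $1-\alpha\le(1-P)/(1-P+\kappa P)$, and~\eqref{eq:sevgoal} follows.

For tightness, let $\alpha<P$. Choose $b\in(0,1)$ and $\varepsilon\in(0,P)$ with $(1-\alpha)\,b\,(1-\varepsilon)>1-P$. Consider the product instance with $F(x)=x_1x_2$ and
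\[
s_1(e_1)=e_1,\quad s_2(e_2)=1-\varepsilon+\varepsilon e_2,\quad c_1(e_1)=(P-b\varepsilon)e_1,\quad c_2(e_2)=b\varepsilon^2e_2.
\]
Both players work exactly when $\theta_1\ge P-b\varepsilon$ and $\theta_2\ge b\varepsilon$. With equality in both, Principal obtains $1-P$. If only player~1 works, he obtains at most $1-\varepsilon-(P-b\varepsilon)<1-P$. If player~1 does not work, he obtains nothing. So the optimal contract is unique and has labor share $P$. For $R=\{2\}$ we have $z=1-\varepsilon$ and $\theta(R)=b\varepsilon$, and~\eqref{eq:sevgoal} fails by the choice of $b$ and $\varepsilon$.
\end{proofof}

\end{document}
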